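\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}

\newcommand{\AF}{\mathsf{AF}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\GG}{\mathsf{G}}
\newcommand{\UU}{\mathsf{U}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\IS}{\mathsf{IS}}
\newcommand{\uc}{\mathsf{uc}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\coNP}{\textsf{coNP}}
\newcommand{\Ver}{\mathit{Ver}}
\newcommand{\Cred}{\mathit{Cred}}
\newcommand{\Skept}{\mathit{Skept}}

\title{The price of not taking sides\\ in serialisable argumentation semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A semantics for abstract argumentation is \emph{serialisable} \cite{Thimm:2022} if its extensions can be built by repeatedly selecting an initial set and passing to the reduct. Ideal semantics is not serialisable, and we show that every serialisable replacement for it is costly, in the following sense. Assume four basic principles: invariance under renaming, componentwise evaluation of disjoint unions, existence of extensions, and acceptability of an isolated argument. Suppose that a serialisable semantics accepts some argument in a framework without unattacked arguments, but none when two copies of that framework attack each other completely. Then verification and credulous acceptance are $\Sigma_2^P$-hard, both are \NP-hard on frameworks of constant treedepth, and the semantics is not definable in monadic second-order logic. Nothing is assumed about the selection and termination functions. In particular, the unchallenged semantics is intractable on bounded treewidth, unless $\textsf{P}=\NP$. For selection by type and size, with finite or cofinite size conditions and a definable termination test that accepts the empty framework, we obtain a dichotomy: the semantics is definable if and only if challenged and unchallenged initial sets are treated alike.
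\end{abstract}

\section{Introduction}
An \emph{abstract argumentation framework} \cite{Dung:1995} is a directed graph of arguments and attacks, and a \emph{semantics} specifies which sets of arguments, the \emph{extensions}, may be accepted together. The classical semantics do this declaratively. Their definitions can be written in monadic second-order logic (MSO), so that all the usual reasoning tasks take linear time on frameworks of bounded treewidth \cite{Dunne:2007,Dvorak:2012}.

Thimm \cite{Thimm:2022} developed a procedural view, based on the \emph{initial sets} of Xu and Cayrol \cite{Xu:2016}, i.\,e., the minimal non-empty admissible sets. An extension is built in steps. Each step accepts one initial set and removes it together with the arguments it attacks. A \emph{selection function} determines which initial sets may be taken, and a \emph{termination function} determines when one may stop. Semantics that arise in this way are called \emph{serialisable}. The idea has since been used for ranking arguments \cite{Bluemel:2022} and for parallel algorithms \cite{Bengel:2023}, and it has been transferred to abstract dialectical frameworks \cite{Bengel:2025}.

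The classical semantics serialised in \cite{Thimm:2022} lie at two extremes. Grounded semantics and strong admissibility select unattacked arguments only. Admissible, complete, preferred, and stable semantics may select any initial set, so they take sides in open conflicts. Ideal semantics \cite{Dung:2007} occupies the middle ground: it settles conflicts that have just one tenable outcome and abstains from the others. It is not serialisable \cite{Thimm:2022}. A serialisable relative, now called \emph{unchallenged semantics}, was proposed in the same paper. However, Bengel and Thimm \cite{Bengel:2022} found that verifying one of its extensions is $\Sigma_2^P$-complete. Under the usual assumptions, this is harder than verification for both ideal and preferred semantics.

In this paper we ask whether a better choice of selection and termination functions can give a well-behaved semantics on this middle ground. There is much room for such a choice, since a selection function may inspect all initial sets of a framework, including their sizes, overlaps, and names. We show that the answer is nevertheless negative.

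We call a semantics \emph{discerning} if it accepts something in some framework without unattacked arguments, but nothing when two copies of that framework attack each other completely. We call it \emph{regular} if it satisfies the four principles listed in the abstract. The reason for the negative answer is that a selection function sees only the initial sets that are present at the moment. We can therefore attach to a framework a \emph{monitor} that is invisible while the construction proceeds in a permitted order, and that challenges all untouched parts as soon as it does not. A discerning semantics cannot recover from this. Deciding whether a set is an extension then amounts to finding a permitted order, which is hard even if the graph is very simple.

We obtain the following results.
\begin{enumerate}
\item For every regular, discerning, serialisable semantics, verification and credulous acceptance are $\Sigma_2^P$-hard, and \NP-hard on frameworks of constant treedepth. No such semantics is MSO-definable (Theorem~\ref{th:main}, stated in Section~\ref{sec:discerning} and derived in Sections~\ref{sec:order} and~\ref{sec:complexity}).
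\item Under unchallenged semantics, on frameworks of a suitable constant treedepth, verification and credulous acceptance are \NP-complete and skeptical acceptance is \coNP-complete (Section~\ref{sec:complexity}).
\item In a class of semantics that select initial sets by type and size, and that contains all semantics serialised in \cite{Thimm:2022}, we determine exactly which members are MSO-definable (Section~\ref{sec:dichotomy}).
\end{enumerate}
Section~\ref{sec:aa} provides the background, and Section~\ref{sec:discussion} discusses related work and the limits of the results. All proofs not given in the text are in the appendix.

\section{Abstract Argumentation}\label{sec:aa}
A \emph{framework} is a pair $\AF=(\mathsf A,\mathsf R)$, where $\mathsf A$ is a finite subset of a countably infinite universe of arguments and $\mathsf R\subseteq\mathsf A\times\mathsf A$ is the attack relation. We write $\AF|_S$ for the framework induced by $S\subseteq\mathsf A$, and $\AF\sqcup\AF'$ for the union of two frameworks without common arguments. When no confusion can arise, we identify a framework with its set of arguments.

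For $S\subseteq\mathsf A$, let $S^+$ be the set of arguments attacked by $S$ and $S^-$ the set of attackers of $S$. The set $S$ is \emph{admissible} if $S\cap S^+=\emptyset$ and $S^-\subseteq S^+$. An admissible set is \emph{complete} if it contains each $a$ with $\{a\}^-\subseteq S^+$. It is \emph{preferred} if it is maximal, \emph{semi-stable} if $S\cup S^+$ is maximal, and \emph{stable} if $S\cup S^+=\mathsf A$. The least complete set is the \emph{grounded} extension. The \emph{ideal} (\emph{eager}) extension is the largest admissible set contained in all preferred (semi-stable) extensions. For a semantics $\sigma$, the problem $\Ver_\sigma$ asks whether a given set belongs to $\sigma(\AF)$. The problems $\Cred_\sigma$ and $\Skept_\sigma$ ask whether a given argument lies in some, respectively every, member of $\sigma(\AF)$.

An \emph{initial set} is a minimal non-empty admissible set, and $\IS(\AF)$ is the family of initial sets. Following \cite{Thimm:2022}, an initial set has one of three \emph{types}. It is \emph{unattacked} if it has no attacker, in which case it is a singleton. It is \emph{challenged} if some initial set attacks it, and \emph{unchallenged} otherwise. The \emph{profile} $\tau(\AF)=(X,Y,Z)$ consists of the families of unattacked, unchallenged, and challenged initial sets, in this order. The \emph{reduct} of $\AF$ by $S$ is $\AF^S=\AF|_{\mathsf A\setminus(S\cup S^+)}$ \cite{Baumann:2020}.

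\begin{definition}[\cite{Thimm:2022}]
A \emph{selection function} $\alpha$ maps each profile $(X,Y,Z)$ to a subfamily of $X\cup Y\cup Z$. An \emph{$\alpha$-run} of $\AF$ is a possibly empty sequence $S_1,\ldots,S_m$ with
\[
S_i\in\alpha\bigl(\tau(\AF^{S_1\cup\ldots\cup S_{i-1}})\bigr)\qquad\text{for } i=1,\ldots,m.
\]
Its \emph{result} is $S_1\cup\ldots\cup S_m$. A \emph{termination function} $\beta$ maps a framework and a set of arguments to $0$ or $1$. A semantics $\sigma$ is \emph{serialisable} with $\alpha$ and $\beta$ if, for every $\AF$, the members of $\sigma(\AF)$ are exactly the results $E$ of $\alpha$-runs of $\AF$ with $\beta(\AF^E,E)=1$.
\end{definition}
The result of a run is always admissible \cite[Corollary~1]{Thimm:2022}. The \emph{unchallenged semantics} $\uc$ is given by $\alpha_0(X,Y,Z)=X\cup Y$ and the termination function that accepts iff the remaining framework has neither unattacked nor unchallenged initial sets.

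Graph parameters of a framework refer to its underlying simple undirected graph. The \emph{treedepth} of the empty graph is $0$. For a connected graph it is one plus the least treedepth obtainable by deleting a vertex, and in general it is the maximum over the components. Treedepth is an upper bound on treewidth, and a class has bounded treedepth iff its paths have bounded length \cite{Nesetril:2012}.

Our MSO formulas may quantify over arguments, attacks, and sets of either. A semantics $\sigma$ is \emph{MSO-definable} if a single formula with a free set variable expresses $E\in\sigma(\AF)$. We use two results of Courcelle \cite{Courcelle:1990}. Let $\varphi$ be an MSO sentence about frameworks with marked sets of arguments.
\begin{description}
\item[(C1)] On frameworks of bounded treewidth, $\varphi$ can be evaluated in linear time.
\item[(C2)] Fix a finite set $C$ of boundary arguments. Call two marked frameworks with boundary $C$ equivalent if gluing any third one to them along $C$ gives the same truth value of $\varphi$ in both cases. Then there are finitely many equivalence classes.
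\end{description}

\section{Discerning Semantics}\label{sec:discerning}
We begin with the principles that we assume. The first is language independence and the second is a form of non-interference, cf.\ \cite{vanderTorre:2018}.
\begin{definition}
A semantics $\sigma$ is \emph{regular} if the following hold.
\begin{description}
\item[(R1)] Isomorphisms of frameworks map $\sigma$-extensions to $\sigma$-extensions.
\item[(R2)] $\sigma(\AF\sqcup\AF')=\{E\cup E'\mid E\in\sigma(\AF),\ E'\in\sigma(\AF')\}$.
\item[(R3)] $\sigma(\AF)\neq\emptyset$ for every $\AF$.
\item[(R4)] $\{a\}\in\sigma((\{a\},\emptyset))$ for every argument $a$.
\end{description}
\end{definition}
All semantics of Section~\ref{sec:aa} are regular except stable semantics, which violates (R3).

For disjoint frameworks $\AF$ and $\AF'$, let $\AF\bowtie\AF'$ be obtained from $\AF\sqcup\AF'$ by adding mutual attacks between every argument of $\AF$ and every argument of $\AF'$. If $\AF'$ is a copy of $\AF$, we call this the \emph{duel} of $\AF$. A non-empty admissible set of a duel lies on one side and attacks all of the other side. Hence the initial sets of a duel are those of its two sides, and all of them are challenged.

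\begin{definition}\label{def:disc}
A semantics $\sigma$ is \emph{discerning} if there is a framework $\AF_0$ without unattacked arguments such that $\AF_0$ has a non-empty $\sigma$-extension and the duel of $\AF_0$ has none.
\end{definition}

\begin{example}\label{ex:seed}
Let $\AF_0=(\{a,b\},\{(a,a),(a,b),(b,a)\})$. Its only initial set $\{b\}$ is unchallenged, and it is the ideal, eager, and unchallenged extension. The duel of $\AF_0$ has the two stable extensions $\{b\}$ and $\{b'\}$, where $b'$ is the copy of $b$. There, the three semantics return only the empty set, so they are discerning. Grounded semantics is not discerning, as it accepts nothing without an unattacked argument. Preferred semantics is not discerning either, as it takes a side in the duel.
\end{example}

Definition~\ref{def:disc} constrains a semantics on just two frameworks. For a regular serialisable semantics, this already has the following consequences.

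\begin{theorem}\label{th:main}
Let $\sigma$ be regular, serialisable, and discerning.
\begin{enumerate}
\item $\Ver_\sigma$ and $\Cred_\sigma$ are $\Sigma_2^P$-hard.
\item There is a constant $d$, depending on $\sigma$, such that $\Ver_\sigma$ and $\Cred_\sigma$ are \NP-hard on frameworks of treedepth at most $d$.
\item $\sigma$ is not MSO-definable.
\end{enumerate}
\end{theorem}
Hardness refers to deterministic polynomial-time many-one reductions, and item~3 needs no complexity assumption. The functions $\alpha$ and $\beta$ are arbitrary. They need not be computable or invariant under renaming.

The next result shows how wide the scope of the theorem is.
\begin{corollary}\label{cor:tri}
Every regular serialisable semantics $\sigma$ has at least one of the following properties.
\begin{enumerate}
\item Every $\sigma$-extension is contained in the grounded extension.
\item Some framework in which all initial sets are challenged has a non-empty $\sigma$-extension.
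\item All three conclusions of Theorem~\ref{th:main} hold for $\sigma$.
\end{enumerate}
In particular, if $\alpha$ never selects a challenged set, then item~1 or item~3 holds.
\end{corollary}
Thus a regular serialisable semantics that improves on grounded semantics must either take sides in an open conflict or pay the full price of Theorem~\ref{th:main}. Ideal and eager semantics are regular, discerning, and MSO-definable, so we also recover the result of \cite{Thimm:2022} that they are not serialisable.

The following lemma is our means of dealing with an unknown termination function. It is a version of the modularisation property studied in \cite{Bengel:2022}.
\begin{lemma}\label{lem:cont}
Let $\sigma$ be regular and serialisable with $\alpha$ and $\beta$, and let $S$ be the result of an $\alpha$-run of $\AF$. Then $S\cup E\in\sigma(\AF)$ for every $E\in\sigma(\AF^S)$. In particular, $S$ is contained in a $\sigma$-extension of $\AF$.
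\end{lemma}
\begin{proof}
Appending a run of $\AF^S$ with result $E$ gives a run of $\AF$ with result $S\cup E$. By (R2) and (R4), $S\cup E$ is a $\sigma$-extension of $\AF^S\sqcup(S,\emptyset)$. The reduct of this framework by $S\cup E$ is $\AF^{S\cup E}$. Therefore $\beta(\AF^{S\cup E},S\cup E)=1$. The last claim follows from (R3).
\end{proof}

\section{Controlling the Order of a Serialisation}\label{sec:order}
Let $\Phi$ be a formula in conjunctive normal form whose variables are divided into \emph{events} $V$ and \emph{auxiliary variables} $W$. We always assume that $\Phi$ contains the clause $v\vee\neg v$ for each $v\in V$, and add these clauses if necessary. For $D\subseteq V$, let $\Phi[D]$ be obtained by setting the events in $D$ to true and the other events to false.
\begin{definition}
An enumeration $v_1,\ldots,v_m$ of $V$ is a \emph{safe order} for $\Phi$ if $\Phi[\{v_1,\ldots,v_j\}]$ is unsatisfiable for all $j=0,\ldots,m$.
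\end{definition}
We construct a framework whose runs have to follow a safe order. Let $V_*=V\cup\{*\}$, where $*$ is a new symbol. Take pairwise disjoint frameworks $\GG_v$ for $v\in V_*$, called \emph{gadgets}. Each gadget must have at least one initial set and no unattacked argument. Let $\UU$ be their union.

The \emph{monitor} $\MM$ has the following new arguments: $n_v$ for each $v\in V_*$, the literals $w$ and $\neg w$ for each $w\in W$, the clauses of $\Phi$, and one more argument $g$. Its attacks are as follows.
\begin{itemize}
\item The argument $g$ and all clauses attack themselves.
\item For each $w\in W$, the literals $w$ and $\neg w$ attack each other.
\item Each clause attacks $n_*$, and $n_*$ attacks $g$. The argument $g$ attacks all literals over $W$ and all $n_v$ with $v\in V$.
\item Each literal over $W$ attacks the clauses containing it. For $v\in V$, the argument $n_v$ attacks the clauses containing $\neg v$.
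\end{itemize}
The framework $\HH$ consists of $\UU\sqcup\MM$ and the following attacks.
\begin{itemize}
\item For $v\in V_*$, every argument of $\GG_v$ attacks $n_v$ and is attacked by $n_v$.
\item For $v\in V$, every argument of $\GG_v$ attacks the clauses containing the positive literal $v$.
\item Every argument of $\GG_*$ attacks $g$, all clauses, and all literals over $W$.
\end{itemize}
In Section~\ref{sec:dichotomy} we also use a variant $\widehat\HH$, in which every argument of $\GG_*$ additionally attacks all $n_v$ with $v\in V$.

For $S\subseteq\UU$ let $D(S)=\{v\in V_*\mid S\cap\GG_v\neq\emptyset\}$. A run inside $\UU$ \emph{enters} a gadget when it first selects a set that meets it. All arguments of a gadget attack the same arguments of the monitor. Hence the part of $\MM$ that remains in the reduct by $S$ depends only on $D=D(S)$, and not on the choice of gadgets. We denote it by $\MM_D$, and call $D$ \emph{quiet} if $\MM_D$ has no initial set.

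\begin{lemma}\label{lem:monitor}
Let $D\subseteq V_*$.
\begin{enumerate}
\item Suppose $*\notin D$. Then, both in $\HH$ and in $\widehat\HH$, the set $D$ is quiet iff $\Phi[D]$ is unsatisfiable. Every non-empty admissible set of $\MM_D$ contains $n_v$ for all $v\in V_*\setminus D$.
\item Suppose $*\in D$. In $\HH$, the framework $\MM_D$ consists of the isolated arguments $n_v$ with $v\notin D$, so $D$ is quiet iff $D=V_*$. In $\widehat\HH$, the framework $\MM_D$ is empty.
\end{enumerate}
\end{lemma}

The next lemma says that a quiet monitor cannot be seen by any selection function, whereas a monitor that is not quiet challenges every gadget not yet entered.

\begin{lemma}\label{lem:profile}
Let $S\subseteq\UU$ and $D=D(S)$. The following hold for $\HH$, and likewise for $\widehat\HH$.
\begin{enumerate}
\item $\IS(\HH^S)=\IS(\UU^S)\cup\IS(\MM_D)$.
\item If $D$ is quiet, then $\tau(\HH^S)=\tau(\UU^S)$.
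\item If $D$ is not quiet, then the initial sets of $\MM_D$ and of all $\GG_v$ with $v\notin D$ are challenged in $\HH^S$. All other initial sets have the same type as in $\UU^S$.
\end{enumerate}
\end{lemma}

For the rest of this section, let $\sigma$ be regular, discerning, and serialisable with $\alpha$ and $\beta$. Fix $\AF_0$ as in Definition~\ref{def:disc} and a non-empty $E_0\in\sigma(\AF_0)$. Let every gadget be a disjoint union of \emph{three} copies of $\AF_0$, and let $E$ be the union of all copies of $E_0$ in $\UU$.

A discerning semantics may well select challenged sets in some situations. It cannot do so in the situation that matters to us, because two of the three copies could be rearranged into a duel without changing the profile.

\begin{lemma}\label{lem:block}
Let $S\subseteq\UU$, suppose that $D(S)$ is not quiet, and let $v\in V_*\setminus D(S)$. Then $\alpha(\tau(\HH^S))$ contains no subset of $\GG_v$.
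\end{lemma}
\begin{proof}
Write $\GG_v=\CC_1\sqcup\CC_2\sqcup\CC_3$, and suppose that $T\subseteq\GG_v$ is selected. By Lemma~\ref{lem:profile}(1), $T$ is an initial set of one of the copies, say of $\CC_1$. Let $\HH_1$ be constructed like $\HH$, but with $\CC_3$ as the gadget of $v$. Apply Lemma~\ref{lem:profile} to $\HH$ and to $\HH_1$. It shows that $\tau(\HH^S)$ arises from $\tau(\HH_1^S)$ by adding the initial sets of $\CC_1$ and $\CC_2$ as challenged sets. Therefore
\[
\tau(\HH^S)=\tau\bigl((\CC_1\bowtie\CC_2)\sqcup\HH_1^S\bigr).
\]
So $T$ alone is an $\alpha$-run of the framework on the right. By Lemma~\ref{lem:cont}, $T$ is contained in a $\sigma$-extension of that framework. By (R2), the duel $\CC_1\bowtie\CC_2$ has a non-empty $\sigma$-extension. By (R1), this contradicts the choice of $\AF_0$.
\end{proof}

For credulous acceptance we extend $\HH$ to a framework $\HH_f$. We add an argument $f$ and, for each $v\in V_*$, a self-attacking argument $h_v$ that attacks $f$ and is attacked by every argument of $\GG_v$.

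\begin{proposition}\label{prop:red}
The following are equivalent.
\begin{enumerate}
\item $\Phi$ has a safe order.
\item Some $\alpha$-run of $\HH$ stays inside $\UU$ and enters every gadget.
\item $E\in\sigma(\HH)$.
\item Some $\sigma$-extension of $\HH_f$ contains $f$.
\end{enumerate}
\end{proposition}

\section{Computational Complexity}\label{sec:complexity}
By Proposition~\ref{prop:red}, it remains to show that safe orders are hard to find. For unrestricted formulas this is easy.
\begin{proposition}\label{prop:sigma}
Deciding whether a formula has a safe order is $\Sigma_2^P$-hard.
\end{proposition}

For items~2 and~3 of Theorem~\ref{th:main} we need formulas with a very simple \emph{incidence graph}, i.\,e., the graph that joins each clause to its variables. We start from the following packing problem. Given positive integers $s_1,\ldots,s_p,q,t$ in unary, can $p$ items of sizes $s_1,\ldots,s_p$ be distributed over $q$ bins so that the sizes in each bin sum to exactly $t$? This problem is \NP-hard, because \textsc{3-Partition} is strongly \NP-complete \cite{Garey:1979}.

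We represent an instance by \emph{processes} of four kinds. There is a process of kind $I$ for each item and a process of kind $J$ for each bin. Item $i$ owns $s_i$ \emph{senders}, of kind $P$, and each bin owns $t$ \emph{receivers}, of kind $Q$. Every process $x$ has three events, subject to the precedences
\[
\mathit{begin}(x)<\mathit{switch}(x)<\mathit{end}(x).
\]
If $x$ owns $x'$, we add the precedences $\mathit{switch}(x)<\mathit{begin}(x')$ and $\mathit{end}(x')<\mathit{end}(x)$. Let $V$ be the set of all events.

Given the set $D\subseteq V$ of events that have happened, a process is in \emph{phase~1} if it has begun but not switched, and in \emph{phase~2} if it has switched but not ended. In both cases it is \emph{active}. For a kind $K$ and $i\in\{1,2\}$, we say that $K_i$ \emph{holds} if some process of kind $K$ is in phase $i$.

\begin{definition}
A set $D\subseteq V$ is \emph{legal} if the following conditions are met.
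\begin{description}
\item[(L1)] If $v<v'$ is a precedence and $v'\in D$, then $v\in D$.
\item[(L2)] For no kind $K$ do both $K_1$ and $K_2$ hold.
\item[(L3)] If $I_1$ or $I_2$ holds, then $J_2$ holds.
\item[(L4)] Those of $P_1,P_2,Q_1,Q_2$ that hold form one of the sets
\[
\emptyset,\quad\{P_1\},\quad\{P_1,Q_1\},\quad\{P_2,Q_1\},\quad\{P_2,Q_2\},\quad\{Q_2\}.
\]
\end{description}
An enumeration of $V$ is a \emph{legal order} if all its prefixes are legal.
\end{definition}
These conditions do not count anything, and they do not link any particular item to any particular bin. This is why they can be checked by a formula of bounded treedepth. The counting is done by the order of events, since (L4) forces senders and receivers to pair off.

\begin{proposition}\label{prop:pack}
A packing instance is solvable iff its events have a legal order. Moreover, one can construct in polynomial time formulas $\Phi$ and $\widehat\Phi$ with events $V$ such that, for all $D\subseteq V$,
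\[
D\text{ is legal}\iff\Phi[D]\text{ is unsatisfiable}\iff\widehat\Phi[D]\text{ is satisfiable}.
\]
The treedepth of their incidence graphs is bounded by an absolute constant.
\end{proposition}

\begin{example}\label{ex:count}
Take one item of size $s$ and one bin of capacity $t$. A legal order exists iff $s=t$. Hence $E\in\sigma(\HH)$ iff $\HH$ contains as many sender parts as receiver parts. An MSO formula cannot make this comparison.
\end{example}
Theorem~\ref{th:main} follows from Propositions~\ref{prop:red}--\ref{prop:pack} and Example~\ref{ex:count}, as we check in the appendix. For unchallenged semantics the bounds on shallow frameworks are tight, and they extend to skeptical acceptance.

\begin{theorem}\label{th:uc}
There is a constant $d_0$ such that, for every fixed $d\geq d_0$, on frameworks of treedepth at most $d$ the problems $\Ver_\uc$ and $\Cred_\uc$ are \NP-complete and $\Skept_\uc$ is \coNP-complete. The same holds with treewidth in place of treedepth.
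\end{theorem}
Every unchallenged extension lies between the ideal extension and a preferred extension \cite[Theorem~10]{Thimm:2022}. For both of these neighbouring semantics, the three problems take linear time on the frameworks of Theorem~\ref{th:uc}.

\section{Characterising Definability for Selection by Type and Size}\label{sec:dichotomy}
One might suspect that stepwise construction as such is responsible for Theorem~\ref{th:main}. We now show, for a natural class of semantics, that the cause is precisely the distinction between challenged and unchallenged sets.

\begin{definition}
A semantics is \emph{pointwise} with parameters $(K_X,K_Y,K_Z)$ if it is serialisable with functions $\alpha$ and $\beta$ of the following form.
\begin{enumerate}
\item $K_X$, $K_Y$, and $K_Z$ are finite or cofinite sets of positive integers, and
\begin{align*}
\alpha(X,Y,Z)={}&\{S\in X\mid |S|\in K_X\}\cup\{S\in Y\mid |S|\in K_Y\}\\
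&\cup\{S\in Z\mid |S|\in K_Z\}.
\end{align*}
\item There is an MSO sentence $\psi$, true in the empty framework, such that $\beta(\AF,S)=1$ iff $\AF$ satisfies $\psi$.
\end{enumerate}
\end{definition}
Regularity is not required here. All semantics serialised in \cite{Thimm:2022} are pointwise, including stable semantics.

\begin{theorem}\label{th:dich}
Let $\sigma$ be pointwise with parameters $(K_X,K_Y,K_Z)$.
\begin{enumerate}
\item If $K_Y=K_Z$, then $\sigma$ is MSO-definable. The problems $\Ver_\sigma$, $\Cred_\sigma$, and $\Skept_\sigma$ take linear time on frameworks of bounded treewidth.
\item If $K_Y\neq K_Z$, then $\sigma$ is not MSO-definable. The problem $\Ver_\sigma$ is \NP-complete on frameworks of treedepth at most $d$, for a constant $d$ depending on $\sigma$.
\end{enumerate}
\end{theorem}
The first item rests on a description of runs that does not mention their order.

\begin{definition}
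A \emph{layout} of an admissible set $E$ of $\AF$ is a partition of $E\cup E^+$ into \emph{blocks} with the following properties.
\begin{enumerate}
\item For each block $B$, the set $E\cap B$ is both initial and stable in $\AF|_B$.
\item For distinct blocks, write $B'\to B$ if there is an attack, in either direction, between $B'$ and $E\cap B$. The relation $\to$ is acyclic.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:layout}
Let $E$ be admissible, and consider runs in which every initial set may be selected.
\begin{enumerate}
\item For a run with result $E$, the sets of arguments removed in the individual steps form a layout of $E$.
\item If $B_1,\ldots,B_m$ is a layout of $E$, listed in a topological order of $\to$, then $E\cap B_1,\ldots,E\cap B_m$ is a run with result $E$.
\end{enumerate}
In both cases, the set $E\cap B$ is unattacked when it is selected iff it is unattacked in $\AF|_B$. Moreover, every block induces a connected graph.
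\end{proposition}
A layout thus records the size of each step and whether that step is attacked. It does not record whether a step is challenged, since this can depend on the progress made in remote parts of the framework.

\section{Discussion}\label{sec:discussion}
Among regular serialisable semantics, there is no inexpensive way to accept more than the grounded extension while abstaining from open conflicts. The high complexity of unchallenged semantics is therefore not a defect of its particular definition. The results also limit the algorithmic use of serialisation, a topic raised in \cite{Thimm:2022} and pursued in \cite{Bengel:2023}. Unless $\textsf{P}=\NP$, no polynomial-time translation of reasoning under unchallenged semantics into reasoning under an MSO-definable semantics keeps treewidth bounded.

The closest earlier work is that of Bengel and Thimm \cite{Bengel:2022}. They proved $\Sigma_2^P$-completeness of verification and credulous acceptance, and $\Pi_2^P$-completeness of skeptical acceptance, for unchallenged semantics on unrestricted frameworks. Item~1 of Theorem~\ref{th:main} is thus due to them in the case $\sigma=\uc$. We are not aware of earlier lower bounds for a whole class of serialisable semantics, or of a published hardness result on bounded treewidth for an admissibility-based semantics of Dung frameworks.

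Several ingredients of the proofs have precedents. Comparing frameworks with equal profiles is the method of the counterexamples in \cite{Thimm:2022}. The clause and literal arguments of the monitor follow the standard reduction from satisfiability \cite{Dimopoulos:1996,Dvorak:2018}, which is used in \cite{Thimm:2022} to challenge a single initial set. Condition (L4) is a variant of the handshake protocols used in asynchronous communication. Reductions from unary packing problems are a known route to hardness on bounded treedepth, see e.\,g.\ \cite{Gima:2022}.

The results have the following limits. Theorem~\ref{th:main} gives a sufficient condition for hardness, and we have an exact classification only for pointwise semantics. We have not optimised the constants, so the least treewidth at which unchallenged semantics becomes hard remains open. Our frameworks also contain self-attacks and arguments of large degree, and we have not examined whether these can be avoided.

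\section*{Appendix A. Proofs of technical results}

\begin{proof}[Proof of Lemma~\ref{lem:monitor}]
Item~2 can be read off the construction. For item~1, let $*\notin D$. Then $\MM_D$ arises from $\MM$ by deleting, for each $v\in D$, the argument $n_v$ and the clauses containing the positive literal $v$.

Let $T$ be a non-empty admissible set of $\MM_D$. It contains neither $g$ nor a clause. Every member other than $n_*$ is attacked by $g$, and the only attacker of $g$ that can belong to $T$ is $n_*$. So $n_*\in T$, and $T$ attacks all remaining clauses. For $v\in V\setminus D$, the clause $v\vee\neg v$ forces $n_v\in T$. Every remaining clause contains either $\neg v$ for some $v\in V\setminus D$ or a literal from $T$. The literals in $T$ are consistent, so making them true satisfies $\Phi[D]$.

Conversely, take a satisfying assignment of $\Phi[D]$. Let $T$ consist of its true literals and all $n_v$ with $v\in V_*\setminus D$. This set is conflict-free. It attacks $g$, all false literals, and all remaining clauses, so it is admissible. Being non-empty, it contains an initial set.
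\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
The only argument outside $\GG_v$ that attacks arguments of $\GG_v$ is $n_v$, and every argument of $\GG_v$ attacks it back. Hence a subset of $\UU^S$ is admissible in $\HH^S$ iff it is admissible in $\UU^S$. We also have the following fact.
\begin{quote}
($\dagger$) If an admissible set $T$ meets $\GG_v$, then $T\cap\GG_v$ is admissible.
\end{quote}
Indeed, $n_v\notin T$ because $T$ is conflict-free, so all attacks of $T$ on $\GG_v$ come from $T\cap\GG_v$. This argument applies in every reduct of $\HH$, $\widehat\HH$, or $\HH_f$. It also applies after adding further arguments that attack no gadget.

By ($\dagger$), the initial sets of $\HH^S$ that meet $\UU$ are exactly the initial sets of $\UU^S$. To finish item~1, we show that a non-empty $T\subseteq\MM_D$ is admissible in $\HH^S$ iff it is admissible in $\MM_D$. The forward direction is clear. For the converse, we have to consider attacks from gadgets on $T$.
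\begin{itemize}
\item A gadget $\GG_v$ with $v\in D$ attacks nothing in $\MM_D$.
\item A gadget $\GG_v$ with $v\in V\setminus D$ can attack $T$ only at $n_v$, which attacks back.
\item If $*\notin D$, then $n_*\in T$ by Lemma~\ref{lem:monitor}, and $n_*$ attacks all of $\GG_*$.
\end{itemize}
This proves item~1.

Now consider the type of an initial set inside $\GG_v$. If $v\in D$, then $n_v$ has been removed and the type is the same as in $\UU^S$. If $v\notin D$, then $\GG_v$ is intact and has no unattacked argument. So the set is attacked both in $\UU^S$ and in $\HH^S$. It is challenged in $\HH^S$ iff it is challenged in $\UU^S$ or $n_v$ belongs to an initial set of $\MM_D$. This gives item~2.

Finally, suppose that $D$ is not quiet. By Lemma~\ref{lem:monitor}, every $n_v$ with $v\notin D$ belongs to an initial set of $\MM_D$, and every initial set of $\MM_D$ contains such an $n_v$. The gadget $\GG_v$ has an initial set, and each of its initial sets attacks $n_v$ and is attacked by $n_v$. This gives item~3.
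\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
We first compare $\HH_f$ with $\HH$. Let $S\subseteq\UU$ and suppose $D(S)\neq V_*$. An admissible set of $\HH_f^S$ containing $f$ has to attack a remaining $h_v$. So it meets a gadget and, by ($\dagger$), is not initial. The new arguments attack no old ones, and therefore
\begin{equation}\label{eq:flag}
\tau(\HH_f^S)=\tau(\HH^S)\qquad\text{if } D(S)\neq V_*.
\end{equation}
If $D(S)=V_*$, the whole monitor and all $h_v$ have been removed, so
\begin{equation}\label{eq:end}
\HH^S=\UU^S\qquad\text{and}\qquad\HH_f^S=\UU^S\sqcup(\{f\},\emptyset).
\end{equation}

\emph{1 implies 3 and 4.} By (R1) and (R2) we have $E\in\sigma(\UU)$. So $\beta(\UU^E,E)=1$, and there is an $\alpha$-run of $\UU$ with result $E$. Each step lies inside one gadget, so this run enters the gadgets one at a time.

All gadgets are isomorphic by maps that respect $E$. Keep $\UU$ and the run fixed, and reassign the indices $v\in V_*$ to the gadgets so that the run enters them in the safe order, followed by $*$. This replaces $\HH$ and $\HH_f$ by isomorphic frameworks, and the isomorphisms preserve $E$ and $f$. By (R1) it suffices to prove 3 and 4 for this indexing.

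By Lemma~\ref{lem:monitor}, the set $D(S)$ is now quiet for the result $S$ of every prefix of the run. By Lemma~\ref{lem:profile}(2), the run is also an $\alpha$-run of $\HH$. By \eqref{eq:end} we have $\beta(\HH^E,E)=1$, which proves~3.

For~4, stop the run just after it enters $\GG_*$, and let $S$ be its result. By \eqref{eq:flag}, this is an $\alpha$-run of $\HH_f$. By \eqref{eq:end} and (R2)--(R4), the framework $\HH_f^S$ has a $\sigma$-extension containing $f$. Now apply Lemma~\ref{lem:cont}.

\emph{3 implies 2.} The set $E$ is contained in $\UU$ and meets every gadget.

\emph{4 implies 2.} An extension containing $f$ attacks all $h_v$ and therefore meets every gadget. It then attacks the whole monitor, so it is contained in $\UU\cup\{f\}$. Take a run of $\HH_f$ that produces it, and stop just after the last gadget is entered. By \eqref{eq:flag} and induction on the steps, this prefix stays inside $\UU$ and is an $\alpha$-run of $\HH$.

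\emph{2 implies 1.} By Lemma~\ref{lem:profile}(1), the run enters the gadgets one at a time. By Lemma~\ref{lem:block}, every proper prefix of the resulting enumeration of $V_*$ is quiet. By Lemma~\ref{lem:monitor}(2), no such prefix contains $*$, so $*$ comes last. By Lemma~\ref{lem:monitor}(1), the enumeration of $V$ that precedes it is safe.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sigma}]
Let $\phi$ be a formula in conjunctive normal form over disjoint sets of variables $V_0$ and $W$. It is $\Sigma_2^P$-hard to decide whether $\phi[D_0]$ is unsatisfiable for some $D_0\subseteq V_0$ \cite{Stockmeyer:1976}. Take two new events $u$ and $u'$, put $V=V_0\cup\{u,u'\}$, and let
\[
\Phi=(u\vee u')\wedge(\neg u\vee\neg u')\wedge\bigwedge_{c\text{ clause of }\phi}(c\vee u').
\]
If $D$ contains both or neither of $u$ and $u'$, then $\Phi[D]$ is unsatisfiable. If it contains $u'$ but not $u$, then $\Phi[D]$ is satisfiable. If it contains $u$ but not $u'$, then $\Phi[D]$ is equivalent to $\phi[D\cap V_0]$.

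In a safe order, $u$ thus precedes $u'$, and the set $D_0$ of events before $u$ makes $\phi[D_0]$ unsatisfiable. Conversely, given such a set $D_0$, we obtain a safe order by listing $D_0$, then $u$ and $u'$, and then the remaining events.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pack}]
\emph{From a packing to a legal order.} Treat the bins one after another. Let the current bin begin and switch, treat its items one after another, and let the bin end. To treat an item, let it begin and switch, treat its senders one after another, and let it end. To treat a sender $x$, take an unused receiver $y$ of the current bin and list
\[
\mathit{begin}(x),\ \mathit{begin}(y),\ \mathit{switch}(x),\ \mathit{switch}(y),\ \mathit{end}(x),\ \mathit{end}(y).
\]
The sizes in each bin sum to $t$, so every receiver is used exactly once. All prefixes satisfy (L1)--(L4).

\emph{From a legal order to a packing.} By (L1), the order respects all precedences. We claim that two processes of the same kind are never active together. Otherwise, consider the moment at which the later of the two begins. By (L2), both are then in phase~1. The first of them to switch violates (L2), which proves the claim.

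At each moment we can therefore record the phases of the active sender and the active receiver as a pair in $\{0,1,2\}^2$, where $0$ means that there is none. Each event of a sender or receiver increases the corresponding coordinate by one modulo~$3$, and other events leave the pair unchanged. By (L4), the pair is one of
\[
(0,0),\ (1,0),\ (1,1),\ (2,1),\ (2,2),\ (0,2).
\]
From each of these, the only increase that stays in the list leads to the next pair, cyclically. The order starts and ends at $(0,0)$. Each round through the list involves exactly one sender and one receiver, from beginning to end. This yields a bijection between senders and receivers in which partners are active at a common moment.

While an item is active, some bin is in phase~2 by (L3). This is the same bin throughout, since a bin has to end before another one begins. Assign the item to this bin. Whenever a sender or receiver is active, so is its owner. Hence the partner of a sender belongs to the bin to which the sender's item is assigned. The $t$ receivers of a bin are thus matched with exactly the senders of the items assigned to it. The sizes of these items sum to $t$.

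\emph{The formulas.} We form nine lists of pairs of events. One list contains $(v',v)$ for each precedence $v<v'$ given in Section~\ref{sec:complexity}, without taking the transitive closure. For each kind there are two more lists. They contain the pairs $(\mathit{begin}(x),\mathit{switch}(x))$, respectively $(\mathit{switch}(x),\mathit{end}(x))$, for the processes $x$ of that kind. A list is \emph{on} at $D$ if it contains a pair whose first entry is in $D$ and whose second entry is not. Whether $D$ is legal is a fixed Boolean function of these nine bits.

Introduce an auxiliary variable $z_L$ for each list $L$, and an auxiliary variable $y_\pi$ for each pair $\pi=(v,v')$ in $L$. For each such pair, take the \emph{short} clauses
\[
\neg y_\pi\vee v,\qquad\neg y_\pi\vee\neg v',\qquad y_\pi\vee\neg v\vee v',\qquad\neg y_\pi\vee z_L.
\]
The clauses $v\vee\neg v$ also count as short. For each list, take the \emph{long} clause $\neg z_L\vee\bigvee_{\pi\in L}y_\pi$. For every $D$, exactly one assignment to the auxiliary variables satisfies these clauses, and it makes $z_L$ true iff $L$ is on. To obtain $\Phi$, add for each legal pattern of the nine bits a clause over the variables $z_L$ that excludes this pattern. To obtain $\widehat\Phi$, exclude the illegal patterns instead. The stated equivalences follow.

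To bound the treedepth, delete the nine variables $z_L$ and the nine long clauses from the incidence graph. Each remaining component is a single pattern clause, or belongs to one item or bin and the processes it owns. In a component of the second sort, delete the three events of the item or bin. Each component that is left involves events of at most one sender or receiver, and its size is bounded by an absolute constant.
\end{proof}

The next lemma collects the two facts about graph structure that we need.

\begin{lemma}\label{lem:shape}
Fix a gadget $\GG$ with a marked set of arguments, and let all $\GG_v$ be copies of it. Build $\HH$, $\HH_f$, or $\widehat\HH$ from either formula constructed in the proof of Proposition~\ref{prop:pack}.
\begin{enumerate}
\item The treedepth of the resulting frameworks is bounded by a constant depending only on $\GG$.
\item Let $\AF_{s,t}$ be the marked framework obtained for one item of size $s$ and one bin of capacity $t$. There is no MSO sentence that, for all $s,t\geq1$, holds in $\AF_{s,t}$ iff $s=t$.
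\end{enumerate}
\end{lemma}
\begin{proof}
For item~1, delete $\GG_*$, $n_*$, and $g$, and also $h_*$ and $f$ if they are present. Map the remaining arguments to the incidence graph as follows. The arguments of $\GG_v$, $n_v$, and $h_v$ go to $v$. The literals $w$ and $\neg w$ go to $w$. Each clause goes to itself. The two ends of any attack are mapped to equal or adjacent vertices, and each vertex has at most $|\GG|+2$ preimages. If the incidence graph has treedepth $d$, the framework thus has treedepth at most $(|\GG|+2)d+|\GG|+4$.

For item~2, call a variable a \emph{sender variable} if it is an event of a sender, or is $y_\pi$ for a pair $\pi$ containing such an event. The \emph{sender part} of $\AF_{s,t}$ consists of the arguments mapped to sender variables and of the short clauses containing sender variables. Define the \emph{receiver part} in the same way. The two parts are disjoint, and there is no attack between them. The remaining arguments form a set $C$ that does not depend on $s$ or $t$.

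Thus $\AF_{s,t}$ is obtained by gluing, along $C$, a marked framework that depends only on $s$ to one that depends only on $t$. By (C2), for every MSO sentence there are $s\neq s'$ for which the first of these frameworks are equivalent. The sentence then has the same truth value in $\AF_{s,s}$ and in $\AF_{s',s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Since $\AF_0$ and $E_0$ are fixed, $\HH$, $\HH_f$, and $E$ can be computed from $\Phi$ in polynomial time. Item~1 follows from Propositions~\ref{prop:red} and~\ref{prop:sigma}.

For the formula $\Phi$ of Proposition~\ref{prop:pack}, the safe orders are exactly the legal orders. So item~2 follows from Propositions~\ref{prop:red} and~\ref{prop:pack} and Lemma~\ref{lem:shape}(1).

For item~3, mark the set $E$. With one item of size $s$ and one bin of capacity $t$, we have $E\in\sigma(\HH)$ iff $s=t$. A formula defining $\sigma$ would contradict Lemma~\ref{lem:shape}(2).
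\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tri}]
Let $\sigma$ be serialisable with $\alpha$ and $\beta$, and assume that items~1 and~2 fail. We show that $\sigma$ is discerning.

A run that selects only unattacked sets stays inside the grounded extension, because each selected argument is defended by the earlier ones. As item~1 fails, there is a framework $\AF$ for which $\alpha(\tau(\AF))$ contains an attacked initial set $S$. Let $N$ be the set of unattacked arguments of $\AF$. Obtain $\AF_0$ by replacing each member of $N$ by a new self-attacking argument with the same targets. Then $\AF_0$ has no unattacked argument, and its admissible sets are the admissible sets of $\AF$ that avoid $N$.

The initial sets of $\AF$ that meet $N$ are the singletons $\{a\}$ with $a\in N$, and they attack no admissible set. So the initial sets of $\AF_0$ are the attacked initial sets of $\AF$, with unchanged types. Consequently
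\[
\tau\bigl(\AF_0\sqcup(N,\emptyset)\bigr)=\tau(\AF).
\]
By Lemma~\ref{lem:cont} and (R2), $S$ is contained in a $\sigma$-extension of $\AF_0$. All initial sets of the duel of $\AF_0$ are challenged. As item~2 fails, this duel has no non-empty $\sigma$-extension. So $\sigma$ is discerning, and Theorem~\ref{th:main} applies.

If $\alpha$ never selects a challenged set, then a framework with only challenged initial sets has only the empty run, so item~2 fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:uc}]
For membership, guess a run. The reducts have bounded treewidth, and being an initial set of a given type is expressible in MSO. So (C1) lets us check every step and the termination condition in polynomial time. This places $\Ver_\uc$, $\Cred_\uc$, and the complement of $\Skept_\uc$ in \NP.

The semantics $\uc$ is regular. Here (R2) holds because the initial sets of a disjoint union are those of its parts, with the same types. It is discerning by Example~\ref{ex:seed}. Theorem~\ref{th:main} therefore gives hardness of $\Ver_\uc$ and $\Cred_\uc$.

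For $\Skept_\uc$, build $\HH_f$ from the formula $\Phi$ of Proposition~\ref{prop:pack}. Add an argument $f'$ and mutual attacks between $f$ and $f'$. This raises the treedepth by at most one. For $S\subseteq\UU$ with $D(S)\neq V_*$, the profile of the reduct is $\tau(\HH^S)$ with $\{f'\}$ added as an unchallenged set, by the argument for \eqref{eq:flag}. Hence, up to the step that enters the last gadget, the $\alpha_0$-runs inside $\UU$ are the same as in $\HH$. We claim that some $\uc$-extension omits $f'$ iff statement~2 of Proposition~\ref{prop:red} holds. This claim proves \coNP-hardness.

Suppose that statement~2 holds. Once all gadgets have been entered, $f$ and $f'$ form a separate component with two challenged initial sets. Any continuation of the run until termination yields an extension without $f'$.

Conversely, let $E'$ be a $\uc$-extension with $f'\notin E'$. Suppose that $E'$ misses some gadget $\GG_v$. Then $E'$ does not attack $h_v$, so $f\notin E'$. Thus $h_v$ and $f'$ remain in the final reduct, where $\{f'\}$ is an initial set. By the termination condition it is challenged, so $f$ belongs to an initial set of this reduct. That set must attack $h_v$ and hence meets $\GG_v$, which contradicts its minimality by ($\dagger$).

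So $E'$ meets every gadget and contains no argument of the monitor. Take a run with result $E'$ and stop it just after it enters the last gadget. This prefix witnesses statement~2.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:layout}]
We use the following observation. Suppose that $B$ contains a set $S$ together with all its attackers in some framework. Then the same subsets of $S$ are admissible in that framework and in its restriction to $B$. In particular, $S$ is initial in one iff it is initial in the other, and likewise for being unattacked.

For item~1, let $S_1,\ldots,S_m$ be the run, and let $B_i$ be the set removed in step $i$. The sets $B_i$ partition $E\cup E^+$. Since $E$ is conflict-free, $E\cap B_i=S_i$, and this set attacks the rest of $B_i$. As $S_i$ is admissible when it is selected, all its attackers present at that time belong to $B_i$. By the observation, $S_i$ is initial in $\AF|_{B_i}$. Every attacker and every target of $S_i$ in $\AF$ lies in $B_1\cup\ldots\cup B_i$. So $B_j\to B_i$ implies $j<i$, and $\to$ is acyclic.

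For item~2, let $S_i=E\cap B_i$. Assume inductively that the first $i-1$ steps remove exactly $B_1\cup\ldots\cup B_{i-1}$. As $E$ is admissible, all attackers and targets of $S_i$ lie in $E^+$ and hence in some block. By the choice of the order, they lie in $B_1\cup\ldots\cup B_i$. Those still present therefore lie in $B_i$. By the observation, $S_i$ is initial in the current reduct. Since $S_i$ is stable in $\AF|_{B_i}$, selecting it removes exactly $B_i$.

In both cases, the claim about unattacked sets also follows from the observation. Finally, suppose that $\AF|_B$ has more than one connected component. Each component meets the stable set $E\cap B$. The part of $E\cap B$ in one component is then a non-empty admissible proper subset of $E\cap B$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dich}]
\emph{Item 1.} Let $K_Y=K_Z$. By Proposition~\ref{prop:layout}, we have $E\in\sigma(\AF)$ iff the following three conditions hold.
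\begin{itemize}
\item $E$ is admissible.
\item $\AF^E$ satisfies $\psi$.
\item $E$ has a layout in which each block $B$ satisfies $|E\cap B|\in K_X$ if $E\cap B$ is unattacked in $\AF|_B$, and $|E\cap B|\in K_Y$ otherwise.
\end{itemize}
The first two conditions are expressible in MSO, the second by relativising $\psi$. For the third, recall that blocks are connected. So a layout can be represented by a set of attacks within $E\cup E^+$ whose connected components are the blocks, and we may quantify over this set.

Being a block is then expressible, and so are the relation $\to$ and the properties of being initial, stable, or unattacked in $\AF|_B$. Acyclicity says that every non-empty union of blocks contains a block with no $\to$-predecessor in that union. The size conditions are expressible because $K_X$ and $K_Y$ are finite or cofinite. Hence $\sigma$ is MSO-definable, and (C1) gives the running times.

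\emph{Item 2.} Membership in \NP\ follows by guessing a run and checking it with (C1). For hardness, choose $k$ in exactly one of $K_Y$ and $K_Z$. As gadget take the directed cycle
\[
b_1\to a_1\to b_2\to a_2\to\cdots\to b_k\to a_k\to b_1,
\]
where each $a_i$ also attacks itself. It has no unattacked argument. Its only initial set is $\{b_1,\ldots,b_k\}$, which is unchallenged and has an empty reduct.

Let $E$ be the union of these sets over all gadgets. The reducts $\HH^E$ and $\widehat\HH^E$ are empty, so in either framework $E$ is a $\sigma$-extension iff it is the result of an $\alpha$-run. By Lemma~\ref{lem:profile}, such a run selects the initial sets of the gadgets one by one. At a stage with result $S$, the initial sets of the gadgets not yet entered are all unchallenged if $D(S)$ is quiet, and all challenged otherwise.

If $k\in K_Y\setminus K_Z$, build $\HH$ from the formula $\Phi$ of Proposition~\ref{prop:pack}. A further gadget can be entered iff $D(S)$ is quiet. If $k\in K_Z\setminus K_Y$, build $\widehat\HH$ from $\widehat\Phi$. A further gadget can be entered iff $D(S)$ is not quiet. By Lemma~\ref{lem:monitor} and Proposition~\ref{prop:pack}, in both cases a set $D(S)\neq V_*$ permits a further step iff $*\notin D(S)$ and $D(S)$ is legal.

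Therefore $E$ is a $\sigma$-extension iff there is a legal order, i.\,e., iff the packing instance is solvable. Lemma~\ref{lem:shape}(1) now gives \NP-hardness on bounded treedepth, and Lemma~\ref{lem:shape}(2) shows that $\sigma$ is not MSO-definable.
\end{proof}

\end{document}
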